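# When Can a Short Experiment Validate Counterfactuals on an Unknown Network? A √N Degree Threshold for Additive, Time-Varying Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that estimate counterfactuals without observing the interference network usually rely on dynamics that stay the same over time. We show that this invariance can be almost entirely dropped when influence is reciprocal. We study one experiment of fixed length on $N$ units, with treatments re-randomized in each period. The network is deterministic and unobserved. It may be any undirected graph whose minimum degree and root-mean-square degree are both of order $d$. Spillovers are additive. The response functions are smooth, bounded and common to all units, but they are nonparametric and may change over time. Errors are i.i.d. across units and may be serially dependent.

We assume a local exclusion restriction, nondegenerate effects, one pair of periods sharing a spillover function, and one calibrating scalar. We then prove that a network-free model which reproduces the observed unit trajectories also predicts the counterfactual evolutions, with a finite-sample bound that holds for all such models simultaneously. Among networks with $d\to\infty$, uniformly consistent estimation is possible if and only if $d=o(\sqrt N)$. For saturating responses and $d\ge N^{1/3}$, the minimax error has order $\min\{1,d/\sqrt N\}$. Estimation can fail at every degree if reciprocity or calibration is removed. The lower bounds are proved for fair-coin assignment.

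## 1. Introduction

Consider a platform that tests a reminder to exercise. A user who receives it may become more active, and her friends may follow. Comparing treated with untreated users misses this second effect, because both groups have the same share of treated friends. A standard remedy is to vary the treated share over time and watch the population average. But the average also moves with the weather and the calendar, and the reminder may work better in some weeks than in others. When friendships are unrecorded, spillovers and time trends appear to be inseparable.

Let $W^i_t\in\{0,1\}$ and $Y^i_t\in\mathbb R$ be the treatment and outcome of unit $i$ in period $t$. For a rule $\pi^*$ that assigns treatment paths, the expected *counterfactual evolution* is

$$\mathrm{CFE}_t(\pi^*)=\frac1N\sum_{i=1}^N\mathbb E_{\pi^*}Y^i_t .$$

The total treatment effect $\mathrm{TTE}_t$ is the difference between its values under universal treatment and universal control. We observe one experiment, run under another rule $\pi$.

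Shirani, Luo, Overman, Xiong and Bayati (2025) ask whether estimates of such quantities can be validated. They form subpopulations from treatment histories, fit a recursion to them, and score it on held-out periods. Their general consistency theorem requires affine response functions and takes consistent parameter estimates as an assumption. They do not bound counterfactual error by validation error, and they list time patterns that interact with treatment as an open direction. This paper addresses these points for a large class of deterministic networks.

The source of information is an *echo*. A unit's treatment changes its own outcome, then those of its neighbors, and then, through them, its own outcome again. Each neighbor moves by about $1/d$, so the echo vanishes from the large-population state evolution. It can nevertheless be measured by comparing randomized subpopulations within the same period. Such comparisons cancel time trends and have accuracy $N^{-1/2}$. Moreover, the echo is proportional to the message that the unit sent, so it reveals the shape of the spillover function.

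We make three contributions, all under Assumptions 3.1–3.3.

First, we derive a state evolution that retains the echo and is accurate to order $d^{-3/2}$ on every network in our class (Theorem 4.1). Clustering, communities and geometry are unrestricted.

Second, we prove a validation theorem (Theorem 5.1). Suppose a calibrated and nondegenerate candidate model fits the observed distribution of unit trajectories to within $\widehat D$. For saturating responses, its counterfactual error is then of order at most

$$d\,\widehat D+\frac d{\sqrt N}+\frac1{\sqrt d}.$$

Other responses add a tail term. The candidate need not specify a network and may be fitted on the same data.

Third, we prove lower bounds (Theorem 6.1). No procedure improves on the term $d/\sqrt N$, even if it uses the whole labeled panel. Neither reciprocity nor calibration can be dropped.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4–6 present the three results, and Section 7 discusses their scope. The proofs are in the appendices.

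## 2. Related Literature

Direct effects can be estimated under unknown interference (Sävje et al., 2021), and indirect effects can be estimated from an observed random graph (Li and Wager, 2022). Without the graph, total effects have been obtained from known baselines or rollouts under linear or polynomial outcomes (Yu et al., 2022; Cortez et al., 2022). Boyarsky et al. (2023) use rollout periods to select among interference models. Wei (2026) studies what panels reveal about effects and spillovers under application-specific restrictions. Dadgostari and Nazemi (2026) stress that counterfactual validation must be conditional on a structural class, as ours is.

The closest work is causal message passing (Shirani and Bayati, 2024; Shirani et al., 2025). We take from it the outcome specification and the use of subpopulations defined by treatment history. Tan et al. (2026) evaluate that method on real experiments. Shirani and Bayati (2025) extend its state evolution and single out strong time trends as an obstacle to identification. We work with deterministic nonnegative weights. This class complements their signed Gaussian weights and does not contain them.

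Peer effects are difficult to identify (Manski, 1993), and finite group size is known to help in linear models (Lee, 2007; Graham, 2008). Unobserved links can be handled with many separate groups (Lewbel et al., 2023) or long panels (de Paula et al., 2025). Boot and Juodis (2026) test for the presence of peer effects in short panels with an unknown network. We recover nonlinear counterfactuals from one network and a short panel. The scalar that we cannot identify is a remnant of the "missing intercept" of macroeconomics (Wolf, 2023).

Several ideas in the proofs are borrowed. The echo is the Onsager reaction term, and we compute it by a cavity argument (Thouless et al., 1977; Mézard et al., 1987; Bayati and Montanari, 2011). Van Meegen et al. (2021) infer parameters of Gaussian neural networks from single-unit statistics. Identifying a function from a binary instrument through full independence follows Torgovitsky (2015) and D'Haultfœuille and Février (2015). Here we need a quantitative dynamic version. Our shuffling lemma is in the spirit of Han and Niles-Weed (2024), who permute independent variables with different laws. We permute dependent blocks.

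## 3. The Counterfactual Validation Problem

Fix a horizon $T\ge3$, constants $L,L_0,L_1,\ldots\ge1$, and an interval $I\subset[-L,L]$ of length at least $1/L$. The letters $C$ and $c$ denote positive constants depending only on these, and $C_B$ may also depend on a radius $B$. No constant depends on $N$, $d$ or the network. We write $\partial$ for differentiation in the outcome argument.

### 3.1 Experimental design

**Assumption 3.1.** The paths $W^i=(W^i_1,\ldots,W^i_T)$ are i.i.d. with a known law $\pi$, and $\pi(w)\ge1/L$ for every $w\in\{0,1\}^T$.

Independent coin flips with a constant treatment probability qualify, so the treated share need never change. A target $\pi^*$ is any law on $\{0,1\}^T$, again applied independently across units.

### 3.2 Outcome specification

Write $U^i_t=(Y^i_t,W^i_{t+1})$. Outcomes follow

$$Y^i_{t+1}=S^i_t+h_t(U^i_t)+\epsilon^i_t,\qquad S^i_t=\sum_jA_{ij}\,g_t(U^j_t),\qquad 0\le t<T. \tag{3.1}$$

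We call $g_t(U^j_t)$ the *message* of unit $j$ and $S^i_t$ the *exposure* of unit $i$.

**Assumption 3.2.** The unobserved matrix $A$ is deterministic and has zero diagonal. Its rows sum to one, its entries satisfy $0\le A_{ij}\le1/d$ for a given $d\ge1$, and $|(A^\top)^s\mathbf 1|^2\le LN$ for $s\le T$.

The *reciprocity* of the network is

$$\rho=\frac1N\sum_{i,j}A_{ij}A_{ji}\in[0,1/d].$$

**Example 3.1 (undirected graphs).** Take any simple graph with degrees $d_i\ge d$ and $N^{-1}\sum_id_i^2\le\kappa d^2$. Put $A_{ij}=1/d_i$ when $i\sim j$. Since $A^\top$ fixes the degree vector, $((A^\top)^s\mathbf 1)_j\le d_j/d$, so Assumption 3.2 holds when $L\ge\kappa$. Hölder's inequality over ordered adjacent pairs gives

$$Nd\le(N\rho)^{1/3}\Big(\sum_{i\sim j}\sqrt{d_id_j}\Big)^{2/3}\le(N\rho)^{1/3}(\kappa Nd^2)^{2/3}.$$

Hence $\rho\ge1/(\kappa^2d)$.

**Assumption 3.3.** The unknown *mechanism* $\mathcal M=(g,h,f)$ satisfies the following.

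1. For all $t$ and all $j\ge0$, $|\partial^jg_t|\le L_j$ and $|\partial^jh_t|\le L_j$.
2. The inputs $Z^i=(Y^i_0,\epsilon^i_0,\ldots,\epsilon^i_{T-1})$ are i.i.d. and independent of the treatments. Their density satisfies $f(z)\ge L^{-1}e^{-L|z|^2}$, and its partial derivatives of each order $j\ge0$ are bounded by $L_je^{-|z|/L}$.
3. For each $t$, the function $g_t(\cdot,1)-g_t(\cdot,0)$ is constant on $I$.

Part 2 allows unknown dependence within a unit, including persistent additive heterogeneity. Part 3 is a local exclusion restriction. It holds when spillovers travel only through outcomes, and more generally when $g_t(y,w)=\tilde g_t(y)+\gamma_tw$.

We also impose the normalizations $h_0(\cdot,0)=0$, $\mathbb E_\pi g_0(U^i_0)=0$, and $\mathbb E\epsilon^i_t=0$ for $t\ge1$. They only move terms among $g_0$, $h_t$ and $\epsilon_t$, and they change no outcome under any assignment.

A mechanism is *saturating* if every $g_t(\cdot,w)$ and $h_t(\cdot,w)$ is constant on $(-\infty,-L]$ and constant on $[L,\infty)$. Saturation is needed for sharp rates but not for consistency.

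### 3.3 State evolution

For a target $\pi^*$, draw $Z\sim f$ and $W\sim\pi^*$ independently, and set

$$\bar Y_0=Y_0,\qquad\bar Y_{t+1}=m^*_t+h_t(\bar U_t)+\epsilon_t,\qquad m^*_t=\mathbb E\,g_t(\bar U_t), \tag{3.2}$$

where $\bar U_t=(\bar Y_t,W_{t+1})$. The mechanism's prediction is $\mathrm{SE}_t(\pi^*)=\mathbb E\bar Y_t$. By Lemma A.1, the true mechanism satisfies

$$|\mathrm{CFE}_t(\pi^*)-\mathrm{SE}_t(\pi^*)|\le Cd^{-1/2}. \tag{3.3}$$

Under the experimental design $\pi$, we write $m_t$ for $m^*_t$ and put $b_t=\mathbb E\,\partial g_t(\bar U_t)$.

The law of (3.2) under $\pi$ says nothing about $g_t$. Any change in $g_t$ can be offset by adding a constant to $h_t$. Identification must therefore come from terms that (3.2) omits.

### 3.4 An illustrative example

A linear model, although outside our bounded class, shows what these terms are. Let

$$Y_{t+1}=\beta AY_t+\alpha Y_t+\tau W_{t+1}+\epsilon_t,$$

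with arbitrary time effects in $\epsilon_t$. The average effect of a unit's treatment on its own outcome $s$ periods later is $r_s=\tau N^{-1}\operatorname{tr}(\alpha\,\mathrm{Id}+\beta A)^s$. Thus

$$r_0=\tau,\qquad r_1=\tau\alpha,\qquad r_2=\tau(\alpha^2+\beta^2\rho).$$

Under independent coin flips, each $r_s$ is estimated by a difference in means. For $\tau\neq0$, these three contrasts give $\beta^2\rho=(r_0r_2-r_1^2)/r_0^2$. If $\rho>0$ and the sign of $\beta$ are known, they determine $\mathrm{TTE}_t=\tau\sum_{s<t}(\alpha+\beta)^s$.

## 4. State Evolution with Echo

Let $\widehat P$ be the empirical law of the $N$ trajectories $(Y^i,W^i)$, and let $P_N=\mathbb E\widehat P$. For a function $\phi(y,w)$, let $\|\phi\|$ be the smallest number such that $\phi$ and all its partial derivatives in $y$ of order at most $T+1$ are bounded by $\|\phi\|(1+|y|)$. Define

$$D(P,P')=\sup_{\|\phi\|\le1}|P\phi-P'\phi|.$$

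This distance compares smooth moments within each subpopulation that shares a treatment path.

**Definition 4.1.** A *candidate* $\mathcal C$ consists of a mechanism satisfying Assumption 3.3, a number $\rho\in[0,1/d]$, coefficients $\lambda_{ts}$ for $0\le s<t<T$, and the law of a random vector $\Xi\in\mathbb R^T$. They must satisfy

$$|\lambda_{ts}|\le\frac Kd,\qquad|\lambda_{t+1,t}-\rho\,b_{t+1}|\le\frac K{d^{3/2}},\qquad|\Xi|\le K,\qquad\mathbb E|\Xi|^2\le\frac Kd. \tag{4.1}$$

The law $P^{\mathcal C}$ is that of the single-unit recursion

$$Y_{t+1}=m_t+h_t(U_t)+\sum_{s<t}\lambda_{ts}\,g_s(U_s)+\epsilon_t+\Xi_t, \tag{4.2}$$

with $Z\sim f$, $W\sim\pi$ and $\Xi$ independent. The numbers $m_t$ and $b_t$ are computed from the candidate's own mechanism.

**Theorem 4.1.** *There is a constant $K$ with the following property. Under Assumptions 3.1–3.3, some candidate $\mathcal C^\circ$ with the true mechanism and the true reciprocity satisfies*

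$$D(P_N,P^{\mathcal C^\circ})\le Cd^{-3/2}.$$

*Moreover, $\mathbb E\,D(\widehat P,P_N)^2\le C/N$.*

We fix this $K$ from now on. The network enters (4.2) only through $\lambda$ and $\Xi$. The function $g_s$, which was invisible in (3.2), now appears in each unit's own dynamics.

## 5. Counterfactual Validation

The echo reveals each $g_t$ up to a scale factor. By (4.1), the factors of consecutive periods are linked, so it is enough to anchor them once.

**Calibration.** We require $g_1=g_2$ and one of the following, chosen in advance.

- **(R)** The value of $\rho$ and the sign of $b_2$ are given. On a regular graph, knowing $\rho$ means knowing the degree.
- **(S)** The control response is stable over one pair of periods: $h_1(\cdot,0)=h_2(\cdot,0)$. The value of $\rho$ may then be unknown.

A model or candidate that meets the chosen condition is *calibrated*. No other relation among the functions of different periods is imposed.

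**Informativeness.** Let $\tau_t=h_t(\cdot,1)-h_t(\cdot,0)$ be the direct effect. A model or candidate is *informative* if

$$\rho\ge\frac1{Ld},\qquad|b_t|\ge\frac1L\quad(1\le t\le T-1),\qquad|\partial\tau_t|\ge\frac1L\ \text{ on }I\quad(0\le t\le T-2).$$

Under (S), we also require $|m_2-m_1|\ge1/L$. In words, influence is reciprocal, outcomes are transmitted, and the direct effect varies with the previous outcome on $I$.

Define the observable score and the counterfactual error of a candidate by

$$\widehat D(\mathcal C)=D(\widehat P,P^{\mathcal C}),\qquad\mathrm{Err}(\mathcal C)=\sup_{\pi^*}\max_{t\le T-1}\big|\mathrm{SE}^{\mathcal C}_t(\pi^*)-\mathrm{CFE}_t(\pi^*)\big|.$$

The last period is excluded because the echo of the final message arrives after the experiment ends.

**Theorem 5.1 (validation).** *Suppose the true model satisfies Assumptions 3.1–3.3 and is calibrated. For every $\alpha\in(0,1)$, the following hold together with probability at least $1-\alpha$.*

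*(a) For every calibrated, informative candidate $\mathcal C$ and every $B\ge1$,*

$$\mathrm{Err}(\mathcal C)\le C_B\Big(d\,\widehat D(\mathcal C)+\frac d{\sqrt{\alpha N}}+\frac1{\sqrt d}\Big)+Ce^{-B/(4L)}.$$

*If the true and candidate mechanisms are saturating, the last term can be deleted and $C_B$ replaced by $C$.*

*(b) The candidate of Theorem 4.1 has $\widehat D(\mathcal C^\circ)\le C\big((\alpha N)^{-1/2}+d^{-3/2}\big)$.*

Part (a) says that a small score certifies a candidate. Part (b) says that a correct candidate earns a small score. Informativeness is required only of the candidate, where it can be checked. No sample splitting is needed, since (a) holds for all candidates at once.

The theorem also yields an estimator. Candidate laws have uniformly smooth densities with exponential tails, so they form a totally bounded set under $D$.

**Algorithm 1 (minimum-score estimator).**

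1. Take a finite $N^{-1/2}$-net, under $D$, of the calibrated and informative candidates. Restrict to saturating candidates if saturation is assumed.
2. Select the member $\widehat{\mathcal C}$ with the smallest score.
3. For each target $\pi^*$, run (3.2) with the selected mechanism.

**Corollary 5.2.** *Suppose the true model satisfies Assumptions 3.1–3.3 and is calibrated and informative. If $d\to\infty$ and $d=o(\sqrt N)$, then $\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\to0$ uniformly over such models. In the saturating case,*

$$\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\le C\min\Big\{1,\ \frac d{\sqrt N}+\frac1{\sqrt d}\Big\}.$$

## 6. Limits of Validation

The score ignores correlations between different units. A procedure might hope to do better by searching for the hidden links. The next theorem covers all procedures.

Call two scenarios *$\Delta$-confusable* if their values of $\mathrm{TTE}_1$ differ by at least $\Delta$ while their laws for the full labeled data are within total variation distance $1/2$. A scenario here is a mechanism together with a distribution over networks. The value of $\mathrm{TTE}_1$ depends only on the mechanism, since the rows of $A$ sum to one. By Le Cam's two-point argument, every estimator then has mean absolute error at least $\Delta/4$ on some model in these scenarios. Likewise, every test between the two values has error probabilities summing to at least $1/2$.

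**Theorem 6.1.** *Let the treatments be independent fair coins, let $I=[1/3,2/3]$, and let $L,L_0,L_1,\ldots$ be sufficiently large depending on $T$. For all integers $d\ge1$ and $N\ge(T+1)d$, there are pairs of saturating scenarios satisfying Assumptions 3.1–3.3 of each of the following kinds.*

*(a) **Large degree.** They are $c\min\{1,d/\sqrt N\}$-confusable, although they are informative and satisfy both (R) and (S).*

*(b) **No reciprocity.** They are $c$-confusable and have $\rho=0$. They satisfy (R), (S) and all the other informativeness conditions.*

*(c) **No calibration.** They are $c$-confusable, although they have $g_1=g_2$ and $b_2>0$ and satisfy the three displayed informativeness conditions.*

Part (a) and Corollary 5.2 give the threshold.

**Corollary 6.2.** *In the setting of Theorem 6.1, consider the calibrated and informative models that satisfy Assumptions 3.1–3.3. Along sequences with $d\to\infty$, the counterfactual evolutions through period $T-1$ can be estimated uniformly consistently if and only if $d=o(\sqrt N)$. Over saturating models with $d\ge N^{1/3}$, the minimax mean absolute error has order $\min\{1,d/\sqrt N\}$.*

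## 7. Concluding Remarks

On a reciprocal network, subpopulations with different treatment histories carry information about the spillover function. This information survives time variation in the dynamics, and it suffices to validate counterfactual predictions for growing degrees below order $\sqrt N$.

The guarantee is conditional on the model. It uses additive exposure, response functions common to all units, and inputs independent of the network. Homophily and unobserved variation in slopes are therefore not covered. Pure staggered rollouts violate Assumption 3.1. The constants depend on $T$ and have not been evaluated, and we do not claim that Algorithm 1 is computationally efficient. The optimal rate for $d<N^{1/3}$, including whether consistency is possible at bounded degree, remains open.

# Appendices

**Organization.** Appendix A proves Theorem 4.1. Appendix B compares two candidates and deduces the results of Section 5. Appendix C proves Theorem 6.1, using a shuffling lemma established in Appendix D.

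## A. Technical Results

### A.1 Notation

A *shear* is a map $y\mapsto y+v(y)$ in which $v_t$ depends only on $y_{<t}=(y_0,\ldots,y_{t-1})$, and in which $v$ and its derivatives of each order are bounded by constants. Shears preserve Lebesgue measure. Their inverses and compositions are shears. Composition with a shear changes $\|\phi\|$ by at most a constant factor.

Given a candidate and a path $w$, write $u_t=(y_t,w_{t+1})$ and $H_t=m_t+h_t$. The *residual map* is the shear

$$R_w(y)_0=y_0,\qquad R_w(y)_{t+1}=y_{t+1}-H_t(u_t)-\sum_{s<t}\lambda_{ts}\,g_s(u_s).$$

Under $P^{\mathcal C}$, the vector $R_W(Y)$ equals $Z+(0,\Xi)$ and is independent of $W$.

### A.2 Two stability lemmas

**Lemma A.1.** *Under any target $\pi^*$, let $\bar Y^i$ solve (3.2) with the inputs and treatments of unit $i$. If $|\varphi|\le1$ and $|\partial\varphi|\le1$, then*

$$\|Y^i_t-\bar Y^i_t\|_{L^2}\le Cd^{-1/2},\qquad\Big\|\sum_jA_{ij}\varphi(U^j_t)-\mathbb E\varphi(\bar U_t)\Big\|_{L^2}\le Cd^{-1/2}.$$

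*Proof.* Let $x_t=\max_i\|Y^i_t-\bar Y^i_t\|_{L^2}$. The $\bar U^j_t$ are i.i.d. and $\sum_jA_{ij}^2\le1/d$, so the second norm is at most $x_t+d^{-1/2}$. Taking $\varphi$ proportional to $g_t$ gives $x_{t+1}\le C(x_t+d^{-1/2})$, and $x_0=0$. ∎

**Lemma A.2.** *Fix all inputs and treatments, and override any set of messages by free real variables. Then every outcome and every exposure has first partial derivatives bounded by $C/d$ and second partial derivatives bounded by $C/d^2$.*

*Proof.* Let $p_t$ and $q_t$ be the suprema of the absolute first and second partial derivatives of the outcomes at time $t$. Then $p_0=q_0=0$. An overridden message enters $S^j_t$ linearly with coefficient at most $1/d$, and the other weights sum to at most one. So the derivatives of $S^j_t$ and $Y^j_{t+1}$ are bounded by $1/d+Cp_t$ and $C(q_t+p_t^2)$, respectively. Induction on $t$ finishes the proof. ∎

### A.3 Proof of Theorem 4.1

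**Step 1: the candidate.** Fix $i$ and override its messages by $a=(a_0,\ldots,a_{T-1})$. Since $A_{ii}=0$, the resulting exposure $S^i_t(a)$ depends only on $a_{<t}$ and on the inputs and treatments of the other units. The random function $S^i(\cdot)$ is therefore independent of $(Z^i,W^i)$. The actual process is recovered at $a_s=g_s(U^i_s)$. Define

$$\Xi^i_t=S^i_t(0)-m_t,\qquad\lambda^i_{ts}=\frac{\partial S^i_t}{\partial a_s}(0),\qquad\lambda_{ts}=\frac1N\sum_i\mathbb E\lambda^i_{ts}.$$

Let $\Xi$ have the law of $\Xi^i$ for a uniformly chosen $i$.

By Lemma A.2, $|\lambda^i_{ts}|\le C/d$, and setting $a=0$ moves all outcomes and exposures by at most $C/d$. Lemma A.1 then gives $\mathbb E|\Xi^i|^2\le C/d$. Clearly $|\Xi^i|\le C$. The chain rule gives

$$\lambda^i_{t+1,t}=\sum_jA_{ij}A_{ji}\,\partial g_{t+1}(U^j_{t+1})\big|_{a=0}.$$

Each derivative on the right has expectation $b_{t+1}+O(d^{-1/2})$. Averaging over $i$ completes the proof of (4.1).

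**Step 2: the approximation.** By Lemma A.2 and Taylor's theorem,

$$R_{W^i}(Y^i)_{t+1}=\epsilon^i_t+\Xi^i_t+\sum_{s<t}(\lambda^i_{ts}-\lambda_{ts})\,g_s(U^i_s)+O(d^{-2}).$$

For $\|\phi\|\le1$, a second expansion gives

$$\phi(R_{W^i}(Y^i),W^i)=\phi(Z^i+(0,\Xi^i),W^i)+\sum_{t}\sum_{s<t}\big[\partial_{t+1}\phi(Z^i,W^i)\,g_s(\bar U^i_s)\big](\lambda^i_{ts}-\lambda_{ts})+r^i,$$

where

$$|r^i|\le C(1+|Z^i|)\,d^{-1}\big(d^{-1}+|\Xi^i|+|Y^i-\bar Y^i|\big).$$

Cauchy–Schwarz gives $\mathbb E|r^i|\le Cd^{-3/2}$. Each bracket is a function of $(Z^i,W^i)$. It is thus independent of $\lambda^i_{ts}$, and its mean does not depend on $i$. The double sum therefore has mean zero after averaging over $i$. Since each $R_w$ is a shear, $D(P_N,P^{\mathcal C^\circ})\le Cd^{-3/2}$.

**Step 3: concentration.** Resample $(Z^l,W^l)$ and call the new outcomes $\tilde Y$. Let $x^j_t=|Y^j_t-\tilde Y^j_t|$ for $j\ne l$, and let $x^l_t=1$. Messages are bounded, so $x_{t+1}\le C(\mathrm{Id}+A)x_t$ entrywise. With $G=\sum_{s=0}^TA^s$, this gives

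$$|Y^j-\tilde Y^j|\le CG_{jl}\quad(j\ne l),\qquad G_{ll}\ge1. \tag{A.1}$$

Let $\psi(y,w)$ be bounded by one, $\ell$-Lipschitz in $y$ with $\ell\ge1$, and supported in the cube $Q_z=z+[-1,1]^{T+1}$. Resampling changes $\psi(Y^j,W^j)$ by at most

$$C\ell\,G_{jl}\big(\mathbf 1\{Y^j\in Q_z\}+\mathbf 1\{\tilde Y^j\in Q_z\}\big).$$

Because $|Y^j-Z^j|\le C$, each indicator has mean at most $Ce^{-|z|/L}$. The Efron–Stein (1981) inequality bounds a variance by half the sum of the mean squared changes under resampling. Together with Minkowski's inequality, it yields

$$\operatorname{Var}(\widehat P\psi)\le C\ell^2e^{-|z|/L}N^{-2}|G^\top\mathbf 1|^2\le C\ell^2e^{-|z|/L}/N. \tag{A.2}$$

Choose a smooth $\zeta$ supported in $Q_0$ with $\sum_{z\in\mathbb Z^{T+1}}\zeta(y-z)^2=1$. For $z,n\in\mathbb Z^{T+1}$, put

$$\psi_{wzn}(y,w')=\mathbf 1\{w'=w\}\,\zeta(y-z)\,e^{\mathrm in\cdot y}.$$

Let $\|\phi\|\le1$. Expanding each $\zeta(\cdot-z)\phi(\cdot,w)$ in a Fourier series gives $\phi=\sum c_{wzn}\psi_{wzn}$. By Parseval's identity, $\sum_n(1+|n|)^{2T+2}|c_{wzn}|^2\le C(1+|z|)^2$. Cauchy–Schwarz now gives

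$$D(\widehat P,P_N)^2\le C\sum_{w,z,n}\frac{(1+|z|)^{T+4}}{(1+|n|)^{2T+2}}\,\big|(\widehat P-P_N)\psi_{wzn}\big|^2.$$

Apply (A.2) with $\ell=C(1+|n|)$. The resulting series converges because $2T>T+1$, so the expectation is at most $C/N$. ∎

## B. Stability of Counterfactual Evolutions

Let $\mathcal C$ and $\mathcal C'$ be calibrated candidates, with $\mathcal C$ informative. Primes refer to $\mathcal C'$. Put

$$\delta=D(P^{\mathcal C},P^{\mathcal C'})+d^{-3/2}.$$

**Proposition B.1.** *For every target $\pi^*$, every $t\le T-1$ and every $B\ge1$,*

$$|\mathrm{SE}_t(\pi^*)-\mathrm{SE}'_t(\pi^*)|\le C_B\,d\delta+Ce^{-B/(4L)}.$$

*If both mechanisms are saturating, the bound is $Cd\delta$.*

### B.1 What randomization determines

Call a function $u$ on $\mathbb R^n$ *negligible* if, for some $j$ depending only on $T$,

$$\Big|\int u\chi\Big|\le C_B\,\delta\,\|\chi\|_{C^j}$$

for every $B$ and every smooth $\chi$ supported in $[-B,B]^n$. The following operations preserve negligibility, as one sees by transferring them to $\chi$:

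- addition and differentiation;
- multiplication by a function whose derivatives are locally bounded by constants;
- composition with a shear;
- adding a dummy variable, or integrating out a variable against a fixed bump function.

Define $v^w$ by $R'_w\circ R_w^{-1}(z)=z+v^w(z)$. This map is a shear, and $v^w_0=0$.

**Lemma B.2.** *For all paths $w,\tilde w$ and all $t\le T$, the function $v^w_t-v^{\tilde w}_t$ is negligible.*

*Proof.* Let $\Pi$ and $\Pi'$ be the laws of $Z+(0,\Xi)$ under the two candidates. Since $\Xi$ is bounded, $\Pi$ has a density obeying the same type of bounds as $f$. Let $p_t$ be the marginal density of $z_{<t}$.

For any $\phi(z)$, the conditional mean of $\phi(R'_w(Y))$ given $W=w$ equals $\Pi[\phi(z+v^w)]$ under $\mathcal C$. It equals $\Pi'\phi$ under $\mathcal C'$. These means differ by at most $C\delta\|\phi\|$, and the second does not depend on $w$. Hence

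$$\big|\Pi[\phi(z+v^w)-\phi(z+v^{\tilde w})]\big|\le C\delta\|\phi\|. \tag{B.1}$$

We use induction on $t$, the case $t=0$ being trivial. Given $\chi(z_{<t})$, define $\varphi$ by $\varphi(z_{<t}+v^w_{<t})=\chi/p_t$. Its support lies in $[-B-C,B+C]^t$, and its derivatives are bounded by $C_B$ times the corresponding norm of $\chi$. Apply (B.1) to $\phi(z)=z_t\varphi(z_{<t})$. The expression inside the absolute value becomes

$$\int(v^w_t-v^{\tilde w}_t)\chi+\int M\cdot\big[\varphi(z_{<t}+v^w_{<t})-\varphi(z_{<t}+v^{\tilde w}_{<t})\big]\,dz_{<t},$$

where $M(z_{<t})=\int(z_t+v^{\tilde w}_t)\,p_{t+1}\,dz_t$ has bounded derivatives. The bracket equals $\sum_{s<t}(v^w_s-v^{\tilde w}_s)\varphi_s$, with

$$\varphi_s=\int_0^1\partial_s\varphi\big(z_{<t}+rv^w_{<t}+(1-r)v^{\tilde w}_{<t}\big)\,dr.$$

Each $M\varphi_s$ is supported in a cube of radius $B+C$, and its $C^j$ norm is at most $C_B\|\chi\|_{C^{j+1}}$. The induction hypothesis bounds the second integral, and (B.1) then bounds the first. ∎

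Put $a_{tt}=H_t-H'_t$, and $a_{ts}=\lambda_{ts}g_s-\lambda'_{ts}g'_s$ for $s<t$. Then

$$v^w_{t+1}(z)=\sum_{s\le t}a_{ts}(y_s,w_{s+1}),\qquad y=R_w^{-1}(z). \tag{B.2}$$

Fix a smooth probability density $\zeta$ supported in the interior of $I$, and let $c_{ts}=\int a_{ts}(y,0)\zeta(y)\,dy$.

**Lemma B.3.** *For $0\le s\le t<T$, the function $a_{ts}(\cdot,1)-a_{ts}(\cdot,0)$ is negligible. If $s\ge1$, so are $a_{ts}(\cdot,0)-c_{ts}$ and $a_{ts}(\cdot,1)-c_{ts}$.*

*Proof.* Fix $t$ and use downward induction on $s$. The terms of (B.2) with index above $s$ equal constants independent of $w$, up to negligible functions. So the conclusion of Lemma B.2 also holds for the sum truncated at $s$.

First take two paths that differ only in period $s+1$. They give the same $y_0,\ldots,y_s$. The truncated sums differ by $a_{ts}(y_s,1)-a_{ts}(y_s,0)$, which is therefore negligible.

Now let $s\ge1$. Take $w_s=w_{s+1}=0$ and switch $w_s$ to one. This leaves $y_{<s}$ unchanged and moves $y_s$ to $y_s+\tau_{s-1}(y_{s-1})$. Writing $(x,y)=(y_{s-1},y_s)$, we find that

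$$a_{ts}(y+\tau_{s-1}(x),0)-a_{ts}(y,0)+\big[a_{t,s-1}(x,1)-a_{t,s-1}(x,0)\big]$$

is negligible. Since $s-1<t$, the bracket is constant on $I$ by part 3 of Assumption 3.3. Differentiate in $x$ and multiply by $\zeta(x)/\partial\tau_{s-1}(x)$. This shows that

$$\zeta(x)\,\partial a_{ts}(y+\tau_{s-1}(x),0)$$

is negligible. Undoing the shift and integrating out $x$ shows that $\partial a_{ts}(\cdot,0)$ is negligible.

Finally, any test function can be written as $\chi=(\int\chi)\zeta+\partial X$, with $X$ compactly supported and $\|X\|_{C^j}\le C_B\|\chi\|_{C^j}$. Then

$$\int(a_{ts}(\cdot,0)-c_{ts})\chi=-\int X\,\partial a_{ts}(\cdot,0),$$

which completes the induction. ∎

### B.2 Passing to the whole line

Put $\omega=e^{-B/(4L)}$. In the saturating case, put $B=L$ and $\omega=0$ instead. Call $\nu$ *light* if $\nu$ and each of its derivatives are bounded by a constant times $e^{-|y|/(2L)}$. If $u$ is one of the negligible functions in Lemma B.3 and $\nu$ is light, then

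$$\Big|\int u\nu\Big|\le C_B\delta+C\|u\|_\infty\,\omega^2. \tag{B.3}$$

To see this, split $\nu$ with a smooth cutoff equal to one on $[-B,B]$ and supported in $[-B-1,B+1]$. Negligibility bounds the inner part, and the tail of $\nu$ bounds the outer part. In the saturating case, $u$ is constant on each outer half-line. Each outer piece can then be replaced by a bump of the same integral in $[L,L+1]$ or $[-L-1,-L]$, and negligibility applies to it as well.

Let $\bar U_t$ and $\bar U^*_t$ follow (3.2) for the unprimed mechanism, under $\pi$ and $\pi^*$ respectively. Let $\mu_t$ and $\mu^*_t$ be their densities on $\mathbb R\times\{0,1\}$. Given the treatment path, the state evolution is a shear of $Z$. Hence these densities are light, uniformly in $\pi^*$.

### B.3 Proof of Proposition B.1

Write $x\approx x'$ when $|x-x'|\le C_Bd\delta+C\omega$. Note that $d^{-1/2}\le d\delta$ and $\sqrt\delta\le d\delta$.

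Let $\bar P$ and $\bar P'$ be the two laws of (3.2) under $\pi$. Coupling (3.2) with (4.2) gives $D(\bar P,P^{\mathcal C})\le Cd^{-1/2}$, and likewise for $\mathcal C'$. Therefore

$$D(\bar P,\bar P')\approx0. \tag{B.4}$$

**Step 1: own responses and inputs.** By Lemma B.3, $a_{tt}-c_{tt}$ is negligible. This includes $t=0$, where the normalizations give $a_{00}(\cdot,0)=c_{00}=0$. Apply (B.3) with $\nu=(a_{tt}-c_{tt})\mu^*_t$ and take square roots. We obtain $\mathbb E|a_{tt}(\bar U^*_t)-c_{tt}|\approx0$ for every target, including $\pi$.

For $t\ge1$ the errors have mean zero, so

$$\mathbb E\,a_{tt}(\bar U_t)=(\bar P-\bar P')[y_{t+1}-H'_t(u_t)]\approx0.$$

Thus, for every $t<T$,

$$c_{tt}\approx0,\qquad\mathbb E|a_{tt}(\bar U^*_t)|\approx0. \tag{B.5}$$

The vector $(y_0,(y_{t+1}-H'_t(u_t))_t)$ equals $Z'$ under $\bar P'$. Under $\bar P$, it equals $Z+(0,(a_{tt}(\bar U_t))_t)$. By (B.4) and (B.5),

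$$\mathbb E\phi(Z)\approx\mathbb E\phi(Z')\quad\text{whenever }\|\phi\|\le C\text{ and }|\nabla\phi|\le C. \tag{B.6}$$

**Step 2: the shape of the spillover.** We may assume that $d$ exceeds a large constant, since otherwise the proposition follows from $|\mathrm{SE}_t|\le C$. Then $|\lambda_{t+1,t}|\ge1/(2L^2d)$. The ratios

$$\theta_t=\lambda'_{t+1,t}/\lambda_{t+1,t}\quad(0\le t\le T-2),\qquad r=\rho'/\rho$$

are bounded. We have $a_{t+1,t}=\lambda_{t+1,t}(g_t-\theta_tg'_t)$ and $|a_{t+1,t}|\le C/d$. Lemma B.3 and (B.3) give

$$\int g_t\,\nu\approx\theta_t\int g'_t\,\nu. \tag{B.7}$$

For $t\ge1$, this holds for every light $\nu$ on $\mathbb R\times\{0,1\}$ of total mass zero. For $t=0$, it holds for light $\nu$ with $\nu(\cdot,0)=-\nu(\cdot,1)$.

**Step 3: the scale.** By (4.1),

$$\theta_tb_{t+1}\approx r\,b'_{t+1}\qquad(0\le t\le T-2). \tag{B.8}$$

Taking $\nu=-\partial\mu_t$ in (B.7) and using (B.4) gives $b_t\approx\theta_tb'_t$ for $1\le t\le T-2$. Multiply (B.8) by $\theta_{t+1}$ and divide by $b_{t+1}$ to get

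$$\theta_t\theta_{t+1}\approx r\qquad(0\le t\le T-3). \tag{B.9}$$

Since $g_1=g_2$ and $g'_1=g'_2$, taking $t=1$ and $\nu=-\partial\mu_2$ in (B.7) gives $b_2\approx\theta_1b'_2$. With (B.8), this yields $\theta_1^2\approx r$.

Under (R), we have $r=1$ and $\theta_1\approx x$, where $x=b'_2/b_2\ge0$. Since $|x-1|\le|x^2-1|$, it follows that $\theta_1\approx1$.

Under (S), take $t=1$ and $\nu=\mu_2-\mu_1$ in (B.7). This gives $m_2-m_1\approx\theta_1(m'_2-m'_1)$. On the other hand, (S) and (B.5) give

$$(m_2-m_1)-(m'_2-m'_1)=c_{22}-c_{11}\approx0.$$

Since $|m_2-m_1|\ge1/L$, we obtain $\theta_1\approx1$ and hence $r\approx1$.

In both cases, (B.9) now gives $\theta_t\approx1$ for all $0\le t\le T-2$.

**Step 4: counterfactuals.** Put $\Delta_t=m^*_t-m_t$, so that $\bar Y^*_{t+1}=H_t(\bar U^*_t)+\Delta_t+\epsilon_t$. Suppose that $\Delta_s\approx\Delta'_s$ for all $s<t$, which is vacuous when $t=0$.

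Let $\check Y$ follow the primed recursion, with shifts $\Delta'_s$, driven by the unprimed inputs $Z$ and the same treatments as $\bar Y^*$. Then

$$|\bar Y^*_{s+1}-\check Y_{s+1}|\le|a_{ss}(\bar U^*_s)|+C|\bar Y^*_s-\check Y_s|+|\Delta_s-\Delta'_s|.$$

So $\mathbb E|\bar Y^*_t-\check Y_t|\approx0$ by (B.5). For each treatment path, $\check Y$ is a shear of $Z$, and the primed counterfactual is the same shear of $Z'$. By (B.6),

$$\mathrm{SE}_t(\pi^*)\approx\mathrm{SE}'_t(\pi^*),\qquad\int g'_t\,\mu^*_t\approx m'^{*}_t.$$

Also $\int g'_t\mu_t\approx m'_t$ by (B.4).

If $t\le T-2$, apply (B.7) to $\nu=\mu^*_t-\mu_t$. This is allowed at $t=0$ because the law of $Y_0$ does not depend on the design. We obtain

$$\Delta_t=\int g_t\nu\approx\int g'_t\nu\approx\Delta'_t.$$

The induction therefore reaches $t=T-1$. ∎

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

Apply Proposition B.1 with $\mathcal C'=\mathcal C^\circ$. Theorem 4.1 gives $\delta\le\widehat D(\mathcal C)+D(\widehat P,P_N)+Cd^{-3/2}$. With (3.3), every calibrated and informative candidate satisfies the deterministic bound

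$$\mathrm{Err}(\mathcal C)\le C_B\big(d\,\widehat D(\mathcal C)+d\,D(\widehat P,P_N)+d^{-1/2}\big)+C\omega.$$

By Theorem 4.1 and Markov's inequality, $D(\widehat P,P_N)\le C/\sqrt{\alpha N}$ with probability at least $1-\alpha$. Both parts of Theorem 5.1 hold on this event.

If the true model is informative, so is $\mathcal C^\circ$. Hence $\widehat D(\widehat{\mathcal C})\le\widehat D(\mathcal C^\circ)+N^{-1/2}$, and

$$\mathbb E\,\mathrm{Err}(\widehat{\mathcal C})\le C_B\big(d/\sqrt N+d^{-1/2}\big)+C\omega.$$

In the saturating case $\omega=0$, and $\mathrm{Err}\le C$ always. In general, let $N\to\infty$ and then $B\to\infty$. ∎

## C. Proof of Theorem 6.1

### C.1 The construction

Fix a smooth function $\sigma$ that equals zero on $(-\infty,0]$, equals one on $[1,\infty)$, and has positive derivative on $(0,1)$. For $|\theta|\le\beta\le1$, let $Z$ be standard Gaussian and set

$$h_t(y,w)=w\,\sigma(y),\qquad g_0(y,w)=\theta\,\sigma(-y)\big(w-\tfrac12\big),\qquad g_t(y,w)=\beta\,\sigma(y)\quad(t\ge1).$$

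Then $\mathrm{TTE}_1=(1+\theta)\,\mathbb E\sigma(Y_0)$.

In this appendix, constants depend only on $T$ and $\sigma$. This is legitimate because Lemmas A.1 and A.2 and the bound (A.1) use only upper bounds on $g$, $h$ and their first two derivatives. We fix a small $\beta>0$ at the end and choose $L$ afterward.

The mechanism is saturating and satisfies Assumption 3.3 and (S). Its state evolution under $\pi$ does not depend on $\theta$, and $b_t\ge c\beta$ for $t\ge1$. Also $m_2>m_1$, because $m_1>0$ and

$$\bar Y_2\ge m_1+W_2\,\sigma(\epsilon_0)+\epsilon_1\overset{d}{=}m_1+\bar Y_1.$$

We use two kinds of blocks.

- A *clique* has $n=d+1$ units, each giving equal weight to the others.
- A *ring* has $T+1$ layers of $d$ units, so $n=(T+1)d$. The layers are arranged cyclically, and each unit gives equal weight to the units of the preceding layer.

In either block, all units have the same trajectory law $P^\theta$. Condition on the inputs and treatments of the other units, as in Appendix A.3. This shows that $P^\theta$ has density

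$$p^\theta(y,w)=2^{-T}\mathsf n(y_0)\;\mathbb E\prod_t\mathsf n\big(y_{t+1}-h_t(u_t)-S^i_t(a)\big),\qquad a_s=g_s(u_s), \tag{C.1}$$

where $\mathsf n$ is the standard Gaussian density.

### C.2 Hidden blocks resemble independent units

**Lemma C.1.** *For small $\beta$, the joint law $\mathbb P$ of a block satisfies $\chi^2(\mathbb P\,\|\,(P^\theta)^{\otimes n})\le C\beta$.*

*Proof.* Let $\bar m_t=\mathbb ES^i_t(0)$, and let $Q$ be the law of an isolated unit with exposures $\bar m_t$. Under $Q$, the residuals $r_t=y_{t+1}-h_t(u_t)-\bar m_t$ are independent standard Gaussians.

Put $\xi_t=S^i_t(a)-\bar m_t$. Messages are bounded by $\beta$ and have derivatives bounded by $C\beta$. Lemmas A.1 and A.2 therefore give

$$|\mathbb E\xi_t|\le C\beta/d,\qquad\mathbb E\xi_t^2\le C\beta^2/d,\qquad|\bar m_t-m_t|\le C\beta d^{-1/2}.$$

By (C.1) and Jensen's inequality,

$$\frac{dP^\theta}{dQ}=\mathbb E\exp\sum_t\big(r_t\xi_t-\xi_t^2/2\big)\ge\exp\big(-C\beta(1+|r|)/d\big).$$

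Hence $\mathbb E_Q(dQ/dP^\theta)^2\le e^{C\beta/d}$. Let $\mathcal L=d\mathbb P/dQ^{\otimes n}$. Since $n\le Cd$, Cauchy–Schwarz gives

$$1+\chi^2(\mathbb P\,\|\,(P^\theta)^{\otimes n})\le e^{C\beta}\big(\mathbb E_{Q^{\otimes n}}\mathcal L^4\big)^{1/2}.$$

Now work under $Q^{\otimes n}$. Put

$$\xi^i_t=\sum_jA_{ij}g_t(U^j_t)-\bar m_t,\qquad X=\sum_{i,t}r^i_t\xi^i_t,\qquad V=\sum_{i,t}(\xi^i_t)^2.$$

Then $\mathcal L=e^{X-V/2}$. The $\xi^i_t$ are predictable, so $\mathbb Ee^{8X-32V}=1$. Cauchy–Schwarz gives $\mathbb E\mathcal L^4\le(\mathbb Ee^{28V})^{1/2}$.

Up to a constant shift, $\xi^i_t$ is an average of $d$ independent variables bounded by $\beta$. Its mean is $O(\beta d^{-1/2})$, by the bound on $\bar m-m$. Hoeffding's inequality shows that $\sqrt d\,\xi^i_t/\beta$ is uniformly sub-Gaussian. By convexity, for small $\beta$,

$$\mathbb Ee^{28V}\le\max_{i,t}\mathbb E\exp\big(28nT(\xi^i_t)^2\big)\le1+C\beta^2.\qquad∎$$

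Build a network from $M\ge0$ blocks of one kind and one last component of that kind. The last component absorbs the remaining units: it is a clique of degree between $d$ and $2d$, or a ring with layers of sizes between $d$ and $2d$. Column sums are at most two, so Assumption 3.2 holds. Clique networks have $\rho\ge1/(2d)$, and ring networks have $\rho=0$.

Relabel the first $Mn$ units uniformly at random, and let $\mathbb D^\theta$ be the law of the data. Changing $\theta$ alters only the transition from $Y_0$ to $Y_1$. It shifts each conditional mean by a variable of mean square at most $C\beta^2/d$. On the last component, the resulting Kullback–Leibler divergence is therefore at most $C\beta^2$. Lemma C.1, Lemma D.1 and Pinsker's inequality give

$$\mathrm{TV}(\mathbb D^\theta,\mathbb D^{\theta'})\le C\sqrt\beta+\mathrm{TV}\big((P^\theta)^{\otimes N},(P^{\theta'})^{\otimes N}\big). \tag{C.2}$$

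### C.3 The three pairs

**(a)** Use cliques. Fix $(y,w)$ and regard the product in (C.1) as a function $F(x)$ of all the time-zero messages $x=(x^l)$ in the block. Let $q$ be the value of that product at zero exposure. For $|x^l|\le1$, all exposures lie in $[-1,1]$. By Lemma A.2,

$$F\ge c\,q\,e^{-C|y|},\qquad|\partial_lF|\le Cq\,e^{C|y|}/d,\qquad|\partial^2_lF|\le Cq\,e^{C|y|}/d^2.$$

For $l\ne i$, the actual message $x^l$ is nonzero only if $Y^l_0<0$. In that case $W^l_1$ enters the dynamics nowhere else. Condition on the other units' inputs, their later treatments, and the variables $W^l_1\mathbf 1\{Y^l_0\ge0\}$. Then $F$ is fixed, while the $x^l$ are independent, centered and bounded by $|\theta|$.

Replace these $d$ messages by zero, one at a time. The linear Taylor terms have mean zero, so each replacement changes $\mathbb EF$ by at most $Cqe^{C|y|}\theta^2/d^2$. Replacing $x^i$ by zero changes it by at most $Cqe^{C|y|}|\theta|/d$. Consequently,

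$$|p^\theta/p^0-1|\le Ce^{C|y|}|\theta|/d.$$

Since $P^0$ has Gaussian tails, $\chi^2(P^\theta\|P^0)\le C\theta^2/d^2$.

Take $\theta=\beta\min\{1,d/\sqrt N\}$ and $\theta'=0$. The last term of (C.2) is then at most $C\beta$, and the total effects differ by $c\theta$. Both scenarios have the same $\rho$ and the same $b_2$, so (R) holds as well.

**(b)** Use rings, with $\theta=\beta$ and $\theta'=-\beta$. A unit's messages can affect its own exposures only along closed walks of length at most $T$, and a ring has none. So $S^i_t(a)$ does not depend on $a$.

Flip $W^l_1$ for every $l\ne i$ with $Y^l_0<0$. This preserves the joint law of inputs and treatments. Its only effect on the dynamics is to reverse the signs of the other units' time-zero messages. By (C.1), $P^\beta=P^{-\beta}$. The last term of (C.2) vanishes, while the total effects differ by $c\beta$.

**(c)** Let the first model have a clique network $A$ and $\theta=\beta$. Let $J$ have zero diagonal and all other entries equal to $1/(N-1)$. Put $\bar G_t=N^{-1}\sum_jg_t(U^j_t)$, and let $\gamma_t$ be its mean in the first model, so that $\gamma_0=0$. Define the second model by

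$$A'=(A+J)/2,\qquad g'_t=2g_t,\qquad h'_t=h_t-\gamma_t.$$

It satisfies Assumptions 3.2 and 3.3, with $\rho'\ge1/(8d)$ and $b'_t\ge c\beta$ for $t\ge1$.

The two conditional means of $Y^i_{t+1}$ differ by $\bar G_t-\gamma_t+O(\beta/N)$. By (A.1) and the Efron–Stein inequality, $\operatorname{Var}(\bar G_t)\le C\beta^2/N$ in the first model. Summing over units and periods bounds the Kullback–Leibler divergence between the models by $C\beta^2$. Their total effects differ by $\beta\,\mathbb E\sigma(Y_0)$.

In all three cases, the total variation distance is at most $C\sqrt\beta$. Fix $\beta$ so that this is at most $1/2$. Then take $L,L_0,L_1,\ldots$ large enough for the stated conditions to hold. ∎

## D. Auxiliary Result

**Lemma D.1 (shuffling).** *Let $\mathbb P$ be a law of $n$ variables, each with marginal $P$. Suppose $\chi^2(\mathbb P\|P^{\otimes n})=\eta^2$ with $e\eta<1$. Draw $M$ independent blocks from $\mathbb P$ and permute all $Mn$ variables uniformly at random. The resulting law is within total variation distance $e\eta/(1-e\eta)$ of $P^{\otimes Mn}$.*

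*Proof.* All norms are in $L^2(P^{\otimes Mn})$. Let $\ell_b$ be $d\mathbb P/dP^{\otimes n}-1$ evaluated on block $b$, and let $\mathrm{Sym}$ denote averaging over permutations. The shuffled law has density

$$\mathrm{Sym}\prod_b(1+\ell_b)=1+\sum_{j=1}^M\binom Mj\mathrm{Sym}(\ell_1\cdots\ell_j).$$

Write $F=\ell_1\cdots\ell_j=\sum_SF_S$ for the Hoeffding decomposition. Here $F_S$ depends on the coordinates in $S$ and has mean zero in each of them. Because all marginals equal $P$, each $\ell_b$ has no component of order zero or one. So only sets $S\subset\{1,\ldots,jn\}$ with $|S|\ge2j$ occur, and $\|F\|=\eta^j$.

If $|S|=m$, then $\mathrm{Sym}F_S$ is an average of $\binom{Mn}m$ orthogonal functions, each of norm at most $\|F_S\|$. By Cauchy–Schwarz,

$$\Big\|\sum_{|S|=m}\mathrm{Sym}F_S\Big\|^2\le\frac{\binom{jn}m}{\binom{Mn}m}\sum_{|S|=m}\|F_S\|^2\le\Big(\frac jM\Big)^m\sum_{|S|=m}\|F_S\|^2.$$

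Different values of $m$ give orthogonal terms, so $\|\mathrm{Sym}F\|\le(j/M)^j\eta^j$. Since $\binom Mj(j/M)^j\le e^j$, the density differs from one by at most $\sum_{j\ge1}(e\eta)^j$ in $L^2$. This bounds the total variation distance. ∎
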